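# A dichotomy for almost everywhere local α-well-posedness of parametric quasivariational inequalities defined by pseudomonotone bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Stampacchia and Minty quasivariational inequalities on a convex body $K\subset R^n$, $n\ge2$. The bifunction is upper semicontinuous, sublinear in the direction and pseudomonotone. The constraint map is given by finitely many $C^2$ inequalities $G_i(x,y)\le\langle a_i,y\rangle+b_i$, convex in $y$, and the coefficients $(a_i,b_i)$ form the parameter. A solution is called nontrivial if it does not solve the variational inequality on all of $K$. We prove that, for almost every parameter, the nontrivial solutions have $d_n$-dimensional Hausdorff measure zero, where $d_2=1/2$ and $d_n=1$ for $n\ge3$. We then establish a dichotomy. If all $\nabla_xG_i$ vanish on the diagonal of $K\times K$, then for almost every parameter the problem is locally α-well-posed at every nontrivial solution, with a square root rate. Otherwise, for the derivative of some $C^1$ pseudoconvex function, the nontrivial solutions have Hausdorff dimension at least $d_n$ throughout a nonempty open set of parameters.

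**AMS subject classifications:** 49J40, 49K40, 28A78

**Key words:** Parametric quasivariational inequalities, α-well-posedness, pseudomonotone bifunctions, Hausdorff dimension, Heisenberg group

## 1. Introduction

A problem is well-posed when its approximate solutions are forced to approach its exact ones. This notion was brought to variational inequalities by Lucchetti and Patrone [13]. Lignola and Morgan [12] introduced α-well-posedness, Lignola [11] treated quasivariational inequalities, and Fang and Hu [4] treated inequalities defined by bifunctions. Hu, Fang and Huang [8] combined these directions. They characterized α-well-posedness of parametric Stampacchia and Minty quasivariational inequalities through the size of the sets of approximate solutions. In finite dimensions, under continuity and boundedness assumptions, they reduced it to uniqueness of the solution. Their motivating model is the stationarity condition of a nonsmooth program, in which the constraint map is a translated tangent cone. These results do not tell us for how many parameters the solutions are locally unique, or how fast approximate solutions converge.

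For other classes of problems such questions have well-known answers. We mention Spingarn and Rockafellar [18] for smooth programs, Ioffe, Lucchetti and Revalski [9] for convex programs, and Drusvyatskiy, Ioffe and Lewis [3] for semialgebraic problems. The usual argument of Sard type needs the graph of the operator to be $n$-dimensional. This is true for Lipschitz operators and, by Minty's theorem [15], for monotone ones. It fails for pseudomonotone operators, which are the setting of the Minty type lemma in [8]. For these, Hadjisavvas [7] obtained generic single-valuedness up to equivalence, under suitable assumptions. In the related theory of demand, Rader [16] proved differentiability almost everywhere under concavity and a Lipschitz condition in income. Neither result concerns constraints that depend on the state.

We answer both questions in $R^n$ for upper semicontinuous, sublinear, pseudomonotone bifunctions and for finitely many $C^2$ constraints $G_i(x,y)$, convex in $y$ and perturbed by affine functions. Solutions of the unconstrained problem on $K$ must be set aside, as the zero bifunction shows.

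In Section 3 we prove a theorem of Sard type with a fractal remainder. For almost every parameter the remaining solutions form a set of length zero, whatever the dimension and the number of constraints. In the plane they have $\frac12$-dimensional measure zero. In Section 4 we assume $\nabla_xG_i(x,x)=0$, which is the case of the tangent cone model of [8]. For almost every parameter these solutions are then isolated, and nearby approximate solutions of either type converge at a square root rate. In Section 5 we show that there is no intermediate case. For every other constraint map of our class, the dimension bound of Section 3 is attained with a $C^1$ pseudoconvex objective. Thus almost everywhere local α-well-posedness, required for all bifunctions of our class, characterizes the tangent cone model.

Our main outside tool is Vittone's Rademacher theorem for intrinsic Lipschitz graphs in Heisenberg groups [19], whose case of codimension one is due to Franchi, Serapioni and Serra Cassano [6]. Kirchheim and Serra Cassano [10] discovered that such graphs can be Euclidean fractals.

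## 2. Preliminaries and notations

Let $n\ge2$ and $\alpha\ge0$ be fixed. Let $K\subset R^n$ be compact and convex with nonempty interior, and let $N_K(x)$ be its normal cone at $x$. We write $|\cdot|$ for the Euclidean norm, $\mathcal L$ for Lebesgue outer measure and $\mathcal H^d$ for Euclidean Hausdorff measure. Put
$$d_2=\tfrac12,\qquad d_n=1\quad(n\ge3).$$

**Definition 1.** *A bifunction $h:K\times R^n\to R$ is admissible if it is upper semicontinuous, sublinear in the second variable, and pseudomonotone, that is,*
$$h(x,y-x)\ge0\ \Longrightarrow\ h(y,x-y)\le0,\qquad x,y\in K.$$

Examples are $\langle F(x),d\rangle$ with $F$ continuous and pseudomonotone, and the Clarke derivative of a locally Lipschitz pseudoconvex function (see [7]).

From now on $h$ is admissible. Then $h(x,\cdot)$ is the support function of a nonempty compact convex set $F(x)$, the graph of $F$ is compact, and $|h(x,d)|\le L_h|d|$ for some $L_h$. For a nonempty compact convex set $D\subset K$ consider
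$$VI(h,D):\quad\text{find }x\in D\text{ such that }h(x,y-x)\ge0,\ \forall y\in D.$$
This problem is solvable by Kakutani's theorem, even without pseudomonotonicity. Let $Z$ be the solution set of $VI(h,K)$. It is compact, and $x\in Z$ if and only if $0\in F(x)+N_K(x)$.

Let $G_1,\dots,G_m\in C^2(R^n\times R^n)$ be convex in the second variable. For $p=(a_i,b_i)_{i=1}^m\in P:=R^{m(n+1)}$ put
$$S(p,x)=\{y\in K:G_i(x,y)\le\langle a_i,y\rangle+b_i,\ \forall i\},\qquad K(p)=\{x\in K:x\in S(p,x)\},$$
$$\varphi_i(x)=G_i(x,x),\qquad \beta_i(x)=\nabla_1G_i(x,x),\qquad\gamma_i(x)=\nabla_2G_i(x,x).$$
We study the problems
$$SQVI_p:\quad\text{find }x\in K(p)\text{ such that }h(x,y-x)\ge0,\ \forall y\in S(p,x),$$
$$MQVI_p:\quad\text{find }x\in K(p)\text{ such that }h(y,x-y)\le0,\ \forall y\in S(p,x).$$
The first is written like problem $(P_1)$ of [8]. In the general notation of that paper it corresponds to the bifunction $-h(x,-d)$.

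The two problems have the same solution set $S_p$. One inclusion is pseudomonotonicity. Conversely, a Minty solution satisfies $h(x+\theta(y-x),y-x)\ge0$ for $y\in S(p,x)$ and $0<\theta\le1$, by sublinearity, and we let $\theta\downarrow0$. The points of $S_p\setminus Z$ are called *nontrivial solutions*.

Following [8], let $T_p^S(\delta,\epsilon,\eta)$ be the set of $x\in K$ for which there is $p'$ with $|p'-p|\le\delta$, $d(x,S(p',x))\le\eta$ and
$$-h(x,y-x)\le\tfrac\alpha2|x-y|^2+\epsilon,\qquad\forall y\in S(p',x).$$
Define $T_p^M(\delta,\epsilon,\eta)$ in the same way with $h(y,x-y)$ on the left, and put $T_p=T_p^S\cup T_p^M$. We use the local form of the diameter criterion of [8].

**Definition 2.** *The problem with parameter $p$ is locally α-well-posed at $\bar x\in S_p$ if, for some neighbourhood $V$ of $\bar x$,*
$$\operatorname{diam}\big(V\cap T_p(\delta,\epsilon,\eta)\big)\to0\quad\text{as }(\delta,\epsilon,\eta)\to(0,0,0).$$

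Such a point is isolated in $S_p$. We shall use two known results.

**Lemma 1** (Eilenberg's inequality, see [5, 2.10.25])**.** *If $E\subset R^N$, $\Pi:E\to R^l$ is Lipschitz and $d\ge0$, then*
$$\int^*\mathcal H^d(\Pi^{-1}(p))\,dp\le C(d,l)\,(\operatorname{Lip}\Pi)^l\,\mathcal H^{d+l}(E).$$

**Lemma 2** (see [19, Theorems 1.1 and 1.5])**.** *Let $E\subset R^k\times R$ and $\xi:E\to R^k$. For $q=(a,b)$ and $q'=(a',b')$ put*
$$\varrho(q,q')=\max\big\{|a'-a|,\ |b'-b+\langle\xi(q),a'-a\rangle|^{1/2}\big\}.$$
*Suppose that $|\xi(q')-\xi(q)|\le L\varrho(q,q')$ on $E$. Then $\xi$ extends to $R^{k+1}$ with the same property, possibly for a larger $L$. Moreover, for almost every $q$ there is a matrix $A(q)$ such that the extension satisfies*
$$\xi(q')=\xi(q)+A(q)(a'-a)+o(\varrho(q,q'))\quad\text{as }\varrho(q,q')\to0.\tag{1}$$

**Remark 1.** To compare with [19], give $\mathbb H^k$ the product
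$$(x,y,t)(x',y',t')=\big(x+x',\,y+y',\,t+t'+\tfrac12(\langle x,y'\rangle-\langle x',y\rangle)\big)$$
and put $\hat q=(0,a,-b)(\xi(q),0,0)$. Then
$$\hat q^{-1}\hat q'=\big(0,\,a'-a,\,-(b'-b+\langle\xi(q),a'-a\rangle)\big)\,\big(\xi(q')-\xi(q),0,0\big).$$
So the hypothesis says that $\xi$ is intrinsic Lipschitz, and (1) is intrinsic differentiability.

For $\mu=(a,b,x)$ and $\mu'=(a',b',x')$ in $R^k\times R\times R^k$, and $t\in R$, put
$$\sigma(\mu,\mu')=b'-b+\langle x,a'-a\rangle,\qquad\Phi_t(\mu)=\big(a+tx,\ b-\tfrac t2|x|^2,\ x\big).$$
The map $\Phi_t$ plays the role of Minty's change of variables. Its inverse is $\Phi_{-t}$, and
$$\sigma(\Phi_t\mu,\Phi_t\mu')=\sigma(\mu,\mu')-\tfrac t2|x'-x|^2.\tag{2}$$

**Lemma 3.** *Suppose that $M\subset R^k\times R\times R^k$ satisfies*
$$\min\{\sigma(\mu,\mu'),\sigma(\mu',\mu)\}\le-\tfrac12|x'-x|^2,\qquad\forall\mu,\mu'\in M.\tag{3}$$
*Then $M$ lies in the graph of a map $\xi:R^{k+1}\to R^k$ as in Lemma 2.*

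**Proof.** Since $\sigma(\mu',\mu)=-\sigma(\mu,\mu')-\langle x'-x,a'-a\rangle$, we have
$$\tfrac12|x'-x|^2\le|\sigma(\mu,\mu')|+|x'-x||a'-a|.$$
Hence $|x'-x|\le3\max\{|a'-a|,|\sigma(\mu,\mu')|^{1/2}\}$. Thus $M$ is a graph, and Lemma 2 applies. □

For such a map put $Q(q,r)=\{q':\varrho(q,q')\le r\}$. This is a sheared cylinder whose volume is a fixed multiple of $r^{k+2}$.

**Lemma 4.** *Let $\nu$ be an outer measure on $R^{k+1}$ and let $E$ be bounded. Suppose that $\nu(Q(q,r))\le Cr^{k+2}$ for all $q\in E$ and $r\le1$, and that $\nu(Q(q,r))=o(r^{k+2})$ as $r\to0$ for almost every $q\in E$. Then $\nu(E)=0$.*

**Proof.** For any three points,
$$\sigma(\mu,\mu'')=\sigma(\mu,\mu')+\sigma(\mu',\mu'')+\langle x-x',a''-a'\rangle.$$
Together with the bound on $\xi$, this shows that $\varrho$ is symmetric and satisfies the triangle inequality up to constant factors. So Vitali's covering lemma holds for the sets $Q(q,r)$, with some enlargement factor $C_1$.

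Let $E'\subset E$ lie in a bounded open set $O$. For each $q\in E'$ choose $r(q)\le1$ with $Q(q,r(q))\subset O$. Applying the covering lemma to the sets $Q(q,r(q)/C_1)$, we cover $E'$ by countably many $Q(q_j,r(q_j))$ with $\sum r(q_j)^{k+2}\le C_2\mathcal L(O)$.

If $E'$ is the exceptional null set, take $\mathcal L(O)$ arbitrarily small. If $E'$ is the rest of $E$, fix $O$ and choose the radii so that $\nu(Q(q,r(q)))/r(q)^{k+2}$ is arbitrarily small. In both cases $\nu(E')=0$. □

Call $p$ a *Slater parameter* if for each $x\in K(p)$ some $y\in K$ satisfies all the inequalities defining $S(p,x)$ strictly.

For $j\in I\subset\{1,\dots,m\}$ let
$$\zeta=\big((\lambda_i)_{i\in I\setminus\{j\}},\ (b_i)_{i\notin I},\ (a_i)_{i\ne j}\big)\in R^{(m-1)(n+1)}.$$
Define a $C^1$ map $p=\Pi_{I,j}(x,w,\zeta)$ by supplying the missing coordinates of $p$:
$$a_j=\gamma_j(x)+w+\sum_{i\in I\setminus\{j\}}\lambda_i(\gamma_i(x)-a_i),\qquad b_i=\varphi_i(x)-\langle a_i,x\rangle\quad(i\in I).$$

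**Lemma 5.** *Almost every $p$ is a Slater parameter. If $p$ is one and $x\in S_p\setminus Z$, then $p=\Pi_{I,j}(x,sv,\zeta)$ for some $I,j,\zeta$, some $s>0$ and some nonzero $v\in F(x)+N_K(x)$.*

**Proof.** Suppose that the Slater condition fails at $x\in K(p)$. By separation, some convex combination $\sum\lambda_i(G_i(x,\cdot)-\langle a_i,\cdot\rangle-b_i)$ is nonnegative on $K$. It is then minimized at $x$, and all constraints with $\lambda_i>0$ are active there. Let $I$ be the support of $\lambda$ and divide by some $\lambda_j>0$. We get $p=\Pi_{I,j}(x,w,\zeta)$ with $w\in N_K(x)$.

The graph of $N_K$ is the image of $R^n$ under $z\mapsto(\pi_Kz,z-\pi_Kz)$, where $\pi_K$ is the metric projection. So these parameters lie in finitely many locally Lipschitz images of $R^{\dim P-1}$, and form a null set.

For the second assertion, note that $x$ minimizes the convex function $h(x,\cdot-x)$ on $S(p,x)$. The Kuhn–Tucker theorem gives $v+\sum\lambda_i(\gamma_i(x)-a_i)=0$, where $v\in F(x)+N_K(x)$ and $\lambda\ge0$ is supported on active constraints. As $x\notin Z$, we have $v\ne0$. Hence some $\lambda_j$ is positive, and we divide by it. □

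## 3. Metric size of the solution sets

**Lemma 6.** *The set*
$$\mathcal N=\{(x,v/|v|):x\in K,\ 0\ne v\in F(x)+N_K(x)\}$$
*satisfies $\mathcal H^{n+d_n}(\mathcal N)=0$.*

**Proof.** Let $(x,v),(y,v')\in\mathcal N$. If $\langle v,y-x\rangle>0$, then $h(x,y-x)>0$. Hence $h(y,x-y)\le0$, and so $\langle v',x-y\rangle\le0$.

Up to permutations and sign changes of the coordinates, it suffices to treat the part of $\mathcal N$ where $v_n\ge n^{-1/2}$. Put $k=n-1$ and associate with $(x,v)$ the point
$$\mu=\big((x_1,\dots,x_k),\ x_n,\ (v_1,\dots,v_k)/v_n\big).$$
Then $\sigma(\mu,\mu')=\langle v,y-x\rangle/v_n$, so $\min\{\sigma(\mu,\mu'),\sigma(\mu',\mu)\}\le0$. By (2), the points $\Phi_1(\mu)$ satisfy (3). Both changes of variables have locally Lipschitz inverses. By Lemma 3 it remains to show that the graph of $\xi$ over a bounded set $E$ is $\mathcal H^{n+d_n}$-null.

Let $\nu(E')$ be the $(n+d_n)$-dimensional Hausdorff content of the graph over $E'$. For $q\in E$ and $r\le1$, the points of the graph over $Q(q,r)$ have the form
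$$(q,\xi(q))+(u,-\langle\xi(q),u\rangle,Au)+(0,s,z),\qquad|u|\le r,\quad|s|\le r^2.$$
We can always take $A=0$ and $|z|\le Lr$. For almost every $q$ we can take $A=A(q)$ and $|z|=o(r)$.

If $n\ge3$, then $n+d_n=k+2$. The set above has diameter $O(r)$, so its content is $O(r^{k+2})$. At a point satisfying (1), for each $\tau\in(0,1)$ and all small $r$, it is covered by $O(\tau^{-k})$ balls of radius $\tau r$. Its content is then $O(\tau^2r^{k+2})$, hence $o(r^{k+2})$.

If $n=2$, then $k=1$ and $n+d_n=5/2$. The set is covered by $O(r^{-2})$ balls of radius $r^2$, and by $o(r^{-2})$ such balls at a point satisfying (1). Its content is $O(r^3)$ and $o(r^3)$, respectively.

In both cases Lemma 4 gives $\nu(E)=0$. □

**Theorem 1.** *For every admissible $h$ and almost every $p\in P$,*
$$\mathcal H^{d_n}(S_p\setminus Z)=0.$$
*In particular, $S_p\setminus Z$ is totally disconnected for almost every $p$.*

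**Proof.** Put $l=1+(m-1)(n+1)$, so that $n+l=\dim P$. The product of a set of diameter at most $r\le1$ with a unit cube of $R^l$ is covered by $O(r^{-l})$ sets of diameter $O(r)$. Therefore Lemma 6 gives
$$\mathcal H^{\dim P+d_n}(\mathcal N\times R^l)=0.$$
Apply Lemma 1 to the maps $(x,v,s,\zeta)\mapsto\Pi_{I,j}(x,sv,\zeta)$ on bounded parts of $\mathcal N\times R^l$. For almost every $p$, all their fibres over $p$ are $\mathcal H^{d_n}$-null. By Lemma 5, for almost every $p$ the projections of these fibres onto the variable $x$ cover $S_p\setminus Z$.

Finally, a connected set with two distinct points has positive $\mathcal H^1$-measure. □

**Remark 2.** Suppose that $h$ is monotone, or that $F$ is single-valued and Lipschitz. Then the graph of $F+N_K$ is a Lipschitz image of a subset of $R^n$. The same proof, with $d=0$ in Lemma 1, shows that $S_p\setminus Z$ is at most countable for almost every $p$. Theorem 3 below shows that this classical conclusion fails under pseudomonotonicity. For the exponent $5/2$ in Lemma 6, compare [2, 10].

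## 4. Metric estimates for α-approximating solutions

In this section we assume that
$$\beta_i(x)=0,\qquad\forall x\in K,\ i=1,\dots,m.\tag{4}$$

**Theorem 2.** *Assume (4) and let $h$ be admissible. For almost every $p\in P$ the following statements hold.*

*(i) Each $\bar x\in S_p\setminus Z$ has a neighbourhood $V$ and a constant $C$ such that, for all $\delta,\epsilon,\eta\ge0$,*
$$|x-\bar x|\le C\sqrt{\delta+\epsilon+\eta},\qquad\forall x\in V\cap T_p(\delta,\epsilon,\eta).$$

*(ii) Suppose that $K(p)\cap Z=\emptyset$. Then $S_p$ is finite. If it is empty, so is $T_p(\delta,\epsilon,\eta)$ for small $\delta,\epsilon,\eta$. Otherwise there is $C$ such that, for all $\delta,\epsilon,\eta\ge0$,*
$$d(x,S_p)\le C\sqrt{\delta+\epsilon+\eta},\qquad\forall x\in T_p(\delta,\epsilon,\eta).$$

We first turn the problem into a fixed point equation. By (4) and Taylor's formula in the first variable, there is $t\ge1$ such that
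$$|G_i(x,y)-\varphi_i(y)|\le\tfrac t4|y-x|^2,\qquad x,y\in K,\tag{5}$$
and such that every $\varphi_i+\frac{t-1}2|\cdot|^2$ is convex on $K$. Put
$$s_{p,x}(y)=\min_i\big(\langle a_i,y\rangle+b_i-\varphi_i(y)\big)-\tfrac t2|y-x|^2,\qquad\Gamma(p,x)=\{y\in K:s_{p,x}(y)\ge0\}.$$
Then $s_{p,x}+\frac12|\cdot|^2$ is concave on $K$, and $\Gamma(p,x)\subset S(p,x)\cap K(p)$.

**Lemma 7.** *Let $s$ be continuous on $K$ with $s+\frac12|\cdot|^2$ concave, and let $D=\{y\in K:s(y)\ge0\}$. Suppose that $y\notin Z$ solves $VI(h,D)$. Then $s(y)=0$, and*
$$y'\in K,\quad s(y')>-\tfrac12|y'-y|^2\quad\Longrightarrow\quad h(y,y'-y)>0.\tag{6}$$
*Moreover, $y$ is the only solution of $VI(h,D)$, and $D\cap Z=\emptyset$.*

**Proof.** Choose $w\in K$ with $h(y,w-y)<0$. If $z\in K$ and $s(z)>0$, then $z+\theta(w-z)\in D$ for small $\theta>0$. Thus
$$0\le(1-\theta)h(y,z-y)+\theta h(y,w-y),$$
and so $h(y,z-y)>0$. In particular $z\ne y$, which proves $s(y)=0$.

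For $y'$ as in (6) and small $\theta>0$,
$$s(y+\theta(y'-y))\ge\theta s(y')+\tfrac12\theta(1-\theta)|y'-y|^2>0.$$
Taking this point as $z$ proves (6). By (6) and pseudomonotonicity, $h(y',y-y')<0$ for all $y'\in D\setminus\{y\}$. This gives the last two assertions. □

Consider the open subset of $P\times K$
$$\mathcal O=\Big\{(p,x):\max_Ks_{p,x}>0,\ \max_Zs_{p,x}<0\Big\}.$$
For $(p,x)\in\mathcal O$, Lemma 7 shows that $VI(h,\Gamma(p,x))$ has exactly one solution. Denote it by $X(p,x)$.

**Lemma 8.** *The map $X$ is continuous on $\mathcal O$. If $p$ is a Slater parameter, then*
$$S_p\setminus Z=\{x:(p,x)\in\mathcal O,\ X(p,x)=x\}.$$
*If in addition $K(p)\cap Z=\emptyset$, then $\{p\}\times K(p)\subset\mathcal O$.*

**Proof.** Let $(p_j,x_j)\to(p,x)\in\mathcal O$ and $X(p_j,x_j)\to y$. Then $y\in\Gamma(p,x)$. Upper semicontinuity gives $h(y,y'-y)\ge0$ whenever $s_{p,x}(y')>0$. Such points $y'$ are dense in $\Gamma(p,x)$, so $y=X(p,x)$. Since $K$ is compact, $X$ is continuous.

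Let $p$ be a Slater parameter and $x\in K(p)$. Let $y\in K$ satisfy the inequalities of $S(p,x)$ strictly. By convexity and (5), there is $c>0$ such that
$$s_{p,x}(x+\theta(y-x))\ge c\theta-O(\theta^2)>0\quad\text{for small }\theta>0.\tag{7}$$
In particular $\max_Ks_{p,x}>0$. As $\Gamma(p,x)\subset K(p)$, the last assertion follows.

If $x\in S_p\setminus Z$, then $x$ solves $VI(h,\Gamma(p,x))$. By Lemma 7, $(p,x)\in\mathcal O$ and $X(p,x)=x$. Conversely, a fixed point $x$ belongs to $K(p)\setminus Z$. By (7), $h(x,y-x)\ge0$ for all strictly feasible $y$, and by density for all $y\in S(p,x)$. □

Call a fixed point $\bar x$ of $X(p,\cdot)$ *degenerate* if
$$\liminf_{K\ni x\to\bar x}\frac{|x-X(p,x)|}{|x-\bar x|}=0.$$

**Lemma 9.** *For almost every $p$, the map $X(p,\cdot)$ has no degenerate fixed point.*

**Proof.** By the continuity of $X$, the pairs $(p,\bar x)$ with $\bar x$ a degenerate fixed point form a Borel set. Its projection to $P$ is analytic, hence Lebesgue measurable. By Fubini's theorem it suffices to fix $p^0=(a_i^0,b_i^0)_i$ and to treat the parameters
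$$p=(a_i^0+a,\ b_i^0+b)_i\quad\text{for almost every }(a,b)\in R^{n+1}.$$

For $q=(a,b)$ put
$$\ell_q(y)=\langle a,y\rangle+b+\min_i\big(\langle a_i^0,y\rangle+b_i^0-\varphi_i(y)\big)-\tfrac t2|y|^2.$$
Let $M$ consist of all $(q,y)$ such that $y\notin Z$ solves $VI(h,K\cap\{\ell_q\ge0\})$. For $\mu=(q,y)$ and $\mu'=(q',y')$ in $M$, Lemma 7 gives
$$\sigma(\mu,\mu')=\ell_{q'}(y),\qquad\sigma(\mu',\mu)=\ell_q(y').$$
If both numbers exceeded $-\frac12|y'-y|^2$, then (6) would contradict pseudomonotonicity. So $M$ satisfies (3) and lies in the graph of a map $\xi:R^{n+1}\to R^n$ as in Lemma 2.

For the parameter $p$ above, $s_{p,x}=\ell_{q(x)}$ with $q(x)=(a+tx,\,b-\frac t2|x|^2)$. Hence $X(p,x)=\xi(q(x))$ whenever $(p,x)\in\mathcal O$.

Let $\Pi(q)\in R^{n+1}$ consist of the first two components of $\Phi_{-t}(q,\xi(q))$. Let $E$ be the set of $q$ at which either (1) fails or $\mathrm{Id}-tA(q)$ is singular. Suppose that $\bar x$ is a fixed point and put $\bar q=q(\bar x)$. Then
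$$\xi(\bar q)=\bar x,\qquad\Pi(\bar q)=(a,b),\qquad\varrho(\bar q,q(x))=t|x-\bar x|.$$
If $\bar q\notin E$, it follows that
$$x-X(p,x)=(\mathrm{Id}-tA(\bar q))(x-\bar x)+o(|x-\bar x|),$$
so $\bar x$ is not degenerate. It remains to prove that $\Pi(E)$ is null.

For any $q$, write $\Pi(q)=(\tilde a,\tilde b)$. By (2) and the bound on $\xi$, every $(a',b')\in\Pi(Q(q,r))$ satisfies
$$|a'-\tilde a|\le Cr,\qquad|b'-\tilde b+\langle\xi(q),a'-\tilde a\rangle|\le Cr^2.$$
So $\mathcal L(\Pi(Q(q,r)))\le C'r^{n+2}$. If (1) holds at $q$ and $\mathrm{Id}-tA(q)$ is singular, then $a'-\tilde a$ also lies within $o(r)$ of a fixed hyperplane, and the measure is $o(r^{n+2})$. Lemma 4, applied to $\nu=\mathcal L(\Pi(\cdot))$ and to bounded parts of $E$, completes the proof. □

**Remark 3.** Property (3) of the set $M$ is a strong form of Samuelson's weak axiom of revealed preference [17]. The removal of critical values in the last paragraph is modelled on the proof of Mignot's differentiability theorem; see [1, 14].

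**Proof of Theorem 2.** Fix a Slater parameter $p$ without degenerate fixed points. Since the sets $T_p$ increase with their arguments and $K$ is bounded, it suffices to consider small $\omega=\delta+\epsilon+\eta>0$. Constants $C$ do not depend on $\omega$ or on the approximate solution.

Say that $z\in K$ has property $(A_\omega)$ if $s_{p,z}(z)\ge-\omega$ and
$$h(z,y-z)\ge-\omega-\sqrt\omega\,|y-z|\quad\text{for all }y\in K\text{ with }s_{p,z}(y)\ge\omega.$$

*Step I: Every $x\in T_p(\delta,\epsilon,\eta)$ lies within $C\sqrt\omega$ of a point with property $(A_{C\omega})$.*

Let $p'$ be the associated parameter, and choose $\hat x\in S(p',x)$ with $|\hat x-x|\le\eta$.

Suppose first that $x\in T_p^S$. For $y\in S(p',x)\setminus\{x\}$ and $\theta\in(0,1]$, test with $\hat x+\theta(y-\hat x)$. Sublinearity gives
$$\theta h(x,y-x)\ge-\epsilon-L_h\eta-\alpha\eta^2-\alpha\theta^2|y-x|^2.$$
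Taking $\theta=\min\{1,\sqrt\omega/|y-x|\}$, we obtain $h(x,y-x)\ge-C(\omega+\sqrt\omega|y-x|)$. Also $s_{p,x}(x)\ge-C\omega$, and $s_{p,x}(y)\ge C\delta$ implies $y\in S(p',x)$. So $x$ itself has property $(A_{C\omega})$.

Suppose now that $x\in T_p^M$. By Kakutani's theorem there is $z\in S(p',x)$ with
$$h(z,y-z)+(\alpha+1)\langle z-x,y-z\rangle\ge0,\qquad\forall y\in S(p',x).\tag{8}$$
Taking $y=\hat x$ gives
$$(\alpha+1)|x-z|^2\le h(z,x-z)+C\eta\le\tfrac\alpha2|x-z|^2+C\omega.$$
Hence $|x-z|^2\le C\omega$, and (5) yields $s_{p,z}(z)\ge-C\omega$. By (5) again,
$$G_i(x,y)\le\varphi_i(y)+\tfrac t2|y-z|^2+\tfrac t2|z-x|^2.$$
So $s_{p,z}(y)\ge C\omega$ implies $y\in S(p',x)$. Now (8) shows that $z$ has property $(A_{C\omega})$.

*Step II: Let $U\subset K\setminus Z$ be compact with $\{p\}\times U\subset\mathcal O$. If $z\in U$ has property $(A_\omega)$, then $|z-X(p,z)|\le C\sqrt\omega$.*

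By compactness and upper semicontinuity there is $\kappa>0$ such that each $z\in U$ admits $w\in K$ with $h(z,w-z)\le-\kappa$. Let $C_0\ge(\operatorname{diam}K)^2$ bound the oscillation on $K$ of all the functions $s_{p,z}$.

Put $y=X(p,z)$ and $r=|y-z|$. We may assume that $r^2\ge20\omega$. The midpoint $y_0=(y+z)/2$ satisfies
$$s_{p,z}(y_0)\ge r^2/8-\omega/2\ge r^2/10.$$
Hence $y_0\in\Gamma(p,z)$ and $h(y,z-y)\ge0$. By pseudomonotonicity, $h(z,y_0-z)\le0$.

Let $\theta=r^2/(20C_0)$ and $y_1=y_0+\theta(w-y_0)$. By concavity $s_{p,z}(y_1)\ge r^2/20\ge\omega$, and clearly $|y_1-z|\le Cr$. Therefore
$$-\omega-Cr\sqrt\omega\le h(z,y_1-z)\le-\theta\kappa=-\frac{\kappa r^2}{20C_0}.$$
This gives $r\le C\sqrt\omega$.

*Step III: Conclusion.*

For (i), Lemma 8 and nondegeneracy give a compact neighbourhood $U$ of $\bar x$ in $K$, as in Step II, on which $|z-\bar x|\le C|z-X(p,z)|$. Steps I and II prove the estimate on a smaller neighbourhood.

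For (ii), Lemma 8 gives a compact neighbourhood $U$ of $K(p)$ in $K$ as in Step II. For small $\omega$, every point with property $(A_{C\omega})$ lies in $U$. The fixed points of $X(p,\cdot)$ in $U$ form the set $S_p$. This set is compact and its points are isolated, so it is finite.

If $S_p$ is empty, then $|z-X(p,z)|$ is bounded away from zero on $U$. Otherwise nondegeneracy and compactness give $d(z,S_p)\le C|z-X(p,z)|$ on $U$. In both cases Steps I and II finish the proof. □

**Example 1.** Let $\varphi_1,\dots,\varphi_m$ be arbitrary $C^3$ functions and
$$G_i(x,y)=\varphi_i(x)+\langle\nabla\varphi_i(x),y-x\rangle.$$
Then (4) holds, although $K(p)$ need not be convex. Whenever (4) holds and $p$ is a Slater parameter, the sets $K(p)$ and $S(p,x)$ have the same tangent cone at $x\in K(p)$, because their constraints have the same values and gradients there. So $SQVI_p$ is equivalent to finding $x\in K(p)$ with
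$$h(x,y-x)\ge0,\qquad\forall y\in x+\mathcal T(x;K(p)).$$
This is the tangent cone model $(P_1)$ of [8].

## 5. Conditions for almost everywhere local α-well-posedness

We now show that every failure of (4) allows solution sets of the largest dimension permitted by Theorem 1.

**Theorem 3.** *Suppose that (4) fails. Then there are a pseudoconvex function $f\in C^1(R^n)$ without critical points and a nonempty open set $P_0\subset P$ such that $h(x,d)=\langle\nabla f(x),d\rangle$ is admissible and*
$$\dim_H(S_p\setminus Z)\ge d_n,\qquad\forall p\in P_0.$$
*Equality holds for almost every $p\in P_0$.*

**Proof.** Some $\beta_i$ is nonzero at an interior point of $K$. For $j\ne i$ we restrict $(a_j,b_j)$ to an open set on which the $j$-th inequality holds throughout $K\times K$. We then drop the index $i$.

After a rigid motion, the interior point is $0$ and, for some $\beta_*>0$,
$$\beta(0)=\beta_*(e_1+e_2)\ \text{ if }n\ge3,\qquad\beta(0)=\beta_*e_1\ \text{ if }n=2.$$
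Write $x=(u,x_n)$ with $u\in R^{n-1}$, and put $\lambda(u)=\langle\beta(0),(u,0)\rangle/\beta_*$. If $n\ge3$, let $v_k=e_1$ for odd $k$ and $v_k=e_2$ for even $k$. If $n=2$, let $v_k=e_1$ for all $k$. Then $\lambda(v_k)=1$ and $\|\lambda\|\le\sqrt2$.

*Step I: The function $f$.*

Put $a^0=\gamma(0)-e_n$ and $N(x,a)=\gamma(x)-a$. Near $(0,a^0)$ we have $N_n>0$, and
$$g(x,a)=-(N_1,\dots,N_{n-1})/N_n$$
is Lipschitz, with a constant $L_g\ge1$, and $g(0,a^0)=0$. Put $\tau=1/100$ and $\Lambda=4L_g/\tau$. We shall choose a small $R>0$ and then a large integer $k_0$.

For $k\ge k_0$ define
$$r_k=\frac1{k!},\qquad A_k=2^{-k}r_k,\qquad D_k=\frac{A_k}{r_k^2},\qquad w_k=\frac{A_{k+1}}{D_k}.$$
These numbers satisfy
$$\frac{A_{k+1}}{A_k}=\frac1{2(k+1)},\qquad\frac{D_{k+1}}{D_k}=\frac{k+1}2,\qquad w_k=\frac{r_k^2}{2(k+1)}=\frac{k+1}2\,r_{k+1}^2,$$
$$D_kr_{k+1}^2=4\,\frac{k+2}{k+1}\,A_{k+2}.\tag{9}$$
Below, $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$, uniformly in $k_0\le k$ and in the other variables. So every $o(1)$ is as small as needed once $k_0$ is large.

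Put
$$\psi_k(u,c)=\frac{\langle v_k,u\rangle}{r_k}+\frac c{r_k^2},\qquad W=\sum_{k\ge k_0}2^{-k}r_k^2\sin\psi_k,\qquad U(u,c)=c+\Lambda\big(\tfrac12|u|^2-W(u,c)\big).$$
The function $W$ is $C^1$, with $\nabla_uW=\sum A_kv_k\cos\psi_k$. Both $|\partial_cW|$ and $\|\nabla_u^2W\|$ are at most $2^{1-k_0}$. For large $k_0$, therefore, $U$ is convex in $u$ and $\frac12\le\partial_cU\le\frac32$.

The equation $x_n=U(u,-f(x))$ thus defines a function $f\in C^1(R^n)$, and
$$\nabla f=(\nabla_uU,-1)/\partial_cU\ne0.$$
Its sublevel sets are the convex sets $\{x_n\ge U(u,c)\}$. Hence $f(y)\le f(x)$ implies $\langle\nabla f(x),y-x\rangle\le0$, and the inequality is strict if $f(y)<f(x)$. It follows that $f$ is pseudoconvex and $h$ is admissible.

*Step II: Reduction to a scalar equation.*

Let $|u|,|c|,|a-a^0|\le R$ and put $x(u,c)=(u,U(u,c))$. For small $R$ and large $k_0$ we have $|\nabla_uU|\le2\Lambda R\le1$, $|x(u,c)|\le5R$ and $x(u,c)\in\operatorname{int}K$. Writing $\Delta$ for increments, we also have
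$$|\Delta x|\le2(|\Delta u|+|\Delta c|),\qquad|\Delta c|\le4|\Delta x|.\tag{10}$$

The equation $\nabla_uU(u,c)=g(x(u,c),a)$ reads
$$u=\sum_{k\ge k_0}A_kv_k\cos\psi_k(u,c)+\Lambda^{-1}g(x(u,c),a).\tag{11}$$
For fixed $a$, the last term has increments at most $\frac\tau2(|\Delta u|+|\Delta c|)$, and its norm is at most $R/2$. For large $k_0$, the right side is therefore a $\tau$-contraction of the ball $|u|\le R$ into itself. So (11) has a unique solution $u(c)$ in this ball, continuous in $(c,a)$.

Write $x(c)=x(u(c),c)$ and $\psi_k(c)=\psi_k(u(c),c)$, and put
$$B(c)=\big(\varphi(x(c))-\langle a,x(c)\rangle-b\big)/\beta_*.$$
Suppose that $B(c)=0$ and let $x=x(c)$. The constraint is active at $x$, so convexity gives $\langle N(x,a),y-x\rangle\le0$ for $y\in S(p,x)$. By (11), $\nabla f(x)$ is a negative multiple of $N(x,a)$. Thus $x\in S_p$. Also $x\notin Z$, because $x\in\operatorname{int}K$ and $\nabla f(x)\ne0$. It remains to find many zeros of $B$.

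Since $\nabla\varphi(0)-a^0=\beta(0)+e_n$ and $|\nabla_uU|\le2\Lambda R$, the mean value theorem gives, for small $R$,
$$|\Delta B-\lambda(\Delta u)|\le\tau|\Delta u|+C|\Delta c|,\tag{12}$$
where $C$ does not depend on $k_0$. From (11),
$$(1-\tau)|\Delta u|\le\sum_j\min\{2A_j,D_j|\Delta c|\}+|\Delta c|.$$
Splitting the sum after $j=k$, we get for every $k\ge k_0$
$$|\Delta u|\le5D_k\max\{|\Delta c|,r_k^2\}.\tag{13}$$

*Step III: Behaviour at the $k$-th scale.*

Let $|c_0|\le R/2$ and $|\cos\psi_k(c_0)|\le\frac12$. Put $s_0=-\sin\psi_k(c_0)$, so that $|s_0|\ge\sqrt3/2$, and
$$J=[c_0-10w_k,\ c_0+10w_k],\qquad\chi(c)=\psi_{k+1}(c_0)+(c-c_0)/r_{k+1}^2.$$
Applying (13) with the indices $k$ and $k+1$, we find that on $J$
$$\psi_k(c)=\psi_k(c_0)+o(1),\qquad\psi_{k+1}(c)=\chi(c)+O(k2^{-k}).\tag{14}$$

For two points of $J$ put
$$Y_1=s_0D_k\,\Delta c,\qquad Y_2=A_{k+1}\,\Delta\cos\chi.$$
We estimate the increments of the terms of (11).

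- In the terms $j\le k$ and in the last term, the change of $u$ contributes at most $\tau|\Delta u|$ in total.
- In the same terms, the change of $c$ contributes $Y_1v_k+o(D_k)|\Delta c|$. This follows from (14) and $\sum_{j<k}D_j=o(D_k)$.
- The term $j=k+1$ contributes $Y_2v_{k+1}+o(A_{k+2})$, by (14).
- The terms $j\ge k+2$ contribute at most $(2+o(1))A_{k+2}$.

Thus $|\Delta u-Y_1v_k-Y_2v_{k+1}|\le\tau|\Delta u|+\tau|Y_1|+3A_{k+2}$. Absorbing $\tau|\Delta u|$ and then using (12), we obtain
$$|\Delta u-Y_1v_k-Y_2v_{k+1}|\le3\tau(|Y_1|+|Y_2|)+4A_{k+2},\tag{15}$$
$$|\Delta B-Y_1-Y_2|\le\tfrac1{10}(|Y_1|+|Y_2|)+7A_{k+2}.\tag{16}$$

If $4w_k\le|c-c_0|\le5w_k$, the increments from $c_0$ to $c$ satisfy $|Y_1|\ge2\sqrt3A_{k+1}$ and $|Y_2|\le2A_{k+1}$. By (16),
$$B(c)-B(c_0)\text{ is nonzero and has the sign of }s_0(c-c_0).\tag{17}$$

*Step IV: Branching of the zeros.*

Call $c_0$ a *$k$-root* if $B(c_0)=0$ and $|\cos\psi_k(c_0)|\le\frac12$. We claim that within distance $6w_k$ of a $k$-root with $|c_0|\le R/2$ there are at least $n_k=\lfloor k/40\rfloor$ $(k+1)$-roots, at mutual distances at least $2.4\,r_{k+1}^2$.

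Call the zeros of $\cos\chi$ nodes. They are spaced $\pi r_{k+1}^2=o(w_k)$ apart. For two nodes in $J$ we have $Y_2=0$, so
$$|\Delta B|\le1.1\,D_k|\Delta c|+7A_{k+2}.$$
By (17), there are two consecutive nodes within $5w_k$ of $c_0$ at which the product of the values of $B$ is nonpositive. By (9), either of them, say $c_*$, satisfies $B(c_*)=o(A_{k+1})$. Consequently $|B|\le A_{k+1}/8$ at all nodes within $w_k/10$ of $c_*$. There are at least $(k+1)/(10\pi)-1\ge n_k$ such nodes.

Around each of them take the maximal interval on which $|\cos\chi|\le\frac13$. Its length is less than $0.7\,r_{k+1}^2$. From the node to the two endpoints we have $Y_2=\pm A_{k+1}/3$ and $Y_1=o(A_{k+1})$. By (16), $B$ has opposite signs at these endpoints. So the interval contains a zero of $B$, which is a $(k+1)$-root by (14). Since $\pi-0.7>2.4$, the claim follows.

To start the process, take $a=a^0$ and $k=k_0$. By (13), $\psi_k$ increases by more than $\pi$ between $0$ and $4r_k^2$. Choose $c_0$ in this interval with $\cos\psi_k(c_0)=0$. On the corresponding interval $J$ we have $|\cos\psi_k|<\frac12$ by (14), and $B$ is not constant by (17). Choose $b^0$ so that $B$ takes both signs on $J$.

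Both properties persist for $(a,b)$ in a neighbourhood of $(a^0,b^0)$. This defines $P_0$, and every $p\in P_0$ has a $k_0$-root in $J$. All roots produced from it stay in $[-R/2,R/2]$ if $k_0$ is large.

*Step V: The dimension.*

Fix $p\in P_0$. Step IV gives a tree in which each $k$-root has $n_k$ successors. Along every branch the roots converge to a zero of $B$, and this limit depends continuously on the branch.

Suppose that two branches separate immediately after a $k$-root. Since $\sum_{j>k}6w_j=o(r_{k+1}^2)$, their limits lie in the interval $J$ of that root and satisfy $|\Delta c|\ge2r_{k+1}^2$.

If $n=2$, then (10) gives $|\Delta x|\ge\epsilon_k:=r_{k+1}^2/2$. If $n\ge3$, then $v_k\perp v_{k+1}$, and (9) gives $|Y_1|\ge4\sqrt3A_{k+2}$. By (15),
$$|\Delta x|\ge|\Delta u|\ge\big(2^{-1/2}-3\tau\big)(|Y_1|+|Y_2|)-4A_{k+2}\ge\epsilon_k:=A_{k+2}/2.$$

Give the branches the uniform product probability measure, and push it forward to $S_p\setminus Z$. A set whose diameter lies in $[\epsilon_{k+1},\epsilon_k)$ has measure at most $(n_{k_0}\cdots n_k)^{-1}$. Moreover,
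$$\log(n_{k_0}\cdots n_k)\sim k\log k,\qquad\log(1/\epsilon_{k+1})\sim d_n^{-1}k\log k.$$
So for each $d<d_n$, every set of sufficiently small diameter $r$ has measure at most $r^d$. The mass distribution principle gives $\dim_H(S_p\setminus Z)\ge d_n$. The last assertion follows from Theorem 1. □

Combining these results gives the characterization.

**Theorem 4.** *Let $n\ge2$ and $\alpha\ge0$, let $K\subset R^n$ be compact and convex with nonempty interior, and let $G_1,\dots,G_m$ be $C^2$ and convex in the second variable. The following statements are equivalent.*

*(a) $\nabla_1G_i(x,x)=0$ for all $x\in K$ and all $i$.*

*(b) For every admissible $h$ and almost every $p$, the estimate of Theorem 2(i) holds at every nontrivial solution.*

*(c) For every admissible $h$ and almost every $p$, the problem is locally α-well-posed at every nontrivial solution.*

*(d) For every admissible $h$ and almost every $p$, the set $S_p\setminus Z$ is at most countable.*

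*(e) For every admissible $h$ and almost every $p$, $\dim_H(S_p\setminus Z)<d_n$.*

**Proof.** Theorem 2 gives (a)⇒(b), and (b)⇒(c) is immediate. A set of isolated points in $R^n$ is at most countable, so (c)⇒(d). Clearly (d)⇒(e). Theorem 3 gives (e)⇒(a). □

The last example shows that a small dependence on the state cannot replace (a).

**Example 2.** Let $m=1$ and $G(x,y)=|y-\theta x|^2$, so that each nonempty $S(p,x)$ is the intersection of $K$ with a ball. Here $\beta(x)=-2\theta(1-\theta)x$. Theorem 2 applies for $\theta=0$ and for $\theta=1$. For every other $\theta$, however small, and $n\ge3$, there is a $C^1$ pseudoconvex objective for which the nontrivial solutions form a totally disconnected set of Hausdorff dimension one, for almost every parameter in a nonempty open set.
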